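\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Zero-Sum Semi-Markov Games with Random Payoffs:
The Bias Caused by State-Action-Dependent Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discount factors that depend on the actions make some action pairs count for more
than others. We ask how far this can move the value of a finite zero-sum semi-Markov
game when the discount factors and sojourn laws are fixed first, and the payoffs,
measured as perpetuities, are then drawn i.i.d. We prove an exponential bound on the
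value that holds for every payoff law, every kernel and all discount factors. We then
let the numbers $m\ge l$ of actions of the maximizer and the minimizer grow
proportionally, with subexponentially many states. For a symmetric log-concave payoff
density, the attainable limits of the value form exactly the interval from the center
of the law to its quantile of order $\lim m/(m+l)$. For such laws, a square game has
no bias in the limit. For any centered law of variance $\sigma^2$, the value lies
asymptotically between $-\sigma\sqrt{l/m}$ and $\sigma\sqrt{m/l}$, and both ends are
sharp over this class of laws. Finally, for integrable payoffs, we find the limit of
the value when the discounts per sojourn are asymptotically proportional to i.i.d.\
variables with a regularly varying tail of exponent in $(0,1)$.
\end{abstract}
\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor,
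random game, ratio game, heavy tails.

\section{Introduction}\label{sec1}

Semi-Markov games (SMGs) extend the stochastic games of Shapley \cite{Sh} by allowing
an arbitrary law for the time between two decisions. For a constant discount factor,
the zero-sum theory is developed by Lal and Sinha \cite{LS} and Luque-V\'asquez
\cite{LV}. Yu, Guo and Xia \cite{YGX} let the discount factor depend on the state and
on both actions, as an interest rate may depend on the trades made. They prove that
the value and optimal stationary strategies exist, and they compute them for finite
models.

Their model raises a question about the interest rule itself. Such a rule is usually
in place before the payoffs are known. \emph{Can it be designed to favor one player,
and by how much?} We study this question when the payoffs are independent and
identically distributed (i.i.d.). The discount factors and sojourn laws then act as
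arbitrary positive weights on the entries of a random payoff table.

The closest earlier work concerns random matrix games, and it falls into three groups.
The first determines the \emph{sign} of the value. Cover \cite{Co} shows that an
$m\times l$ game with independent, symmetric, continuously distributed entries has a
positive value with probability $\bP(\mathrm{Bin}(m+l-1,\frac12)\ge l)$. His formula
allows arbitrary weights, so for symmetric payoffs it gives the direction of the bias.
It applies only at the center of symmetry and does not bound the size of the bias. The
second group studies the \emph{fluctuations} of games with i.i.d.\ entries. For square
Gaussian games, Faris and Maier \cite{FM} conjecture that the value has order $1/m$.
Jonasson \cite{Jo} obtains the bound $O(m^{-1/2})$, and Cosson and Massouli\'e
\cite{CM} prove the conjecture and also treat rectangular games; see also Zhou
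\cite{Zh}. The third line is the \emph{exact solution} by Roberts \cite{Ro} of games
with i.i.d.\ Cauchy entries.

These results on the size of the value all concern equal weights. With equal weights
and light tails, each player secures nearly the mean payoff by mixing uniformly. With
arbitrary weights, a few entries may dominate each row and column, and this averaging
argument is lost. We know of no earlier bound that locates the value uniformly over
the weights.

Let the maximizer have $m$ actions and the minimizer $l$ actions at each state. The
limits below are taken as $m$ and $l$ grow proportionally, with subexponentially many
states. Our contributions are the following.
(1) We bound the tails of the value for every payoff law, with constants that do not
depend on the kernel or the discount factors (Theorem~\ref{thm1}).
(2) For a symmetric log-concave payoff density, we show that the attainable limits are
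exactly the points between the center and the quantile of order $\lim m/(m+l)$
(Theorem~\ref{thm2}). We also find the best bounds that depend only on the mean and
variance of the payoffs (Corollary~\ref{cor1}).
(3) For integrable payoffs and i.i.d.\ weights with a regularly varying tail of
exponent in $(0,1)$, we show that the value converges to the root of an explicit
equation (Theorem~\ref{thm3}).

The main proof removes one action and tests it against the solution of the remaining
game. This device is familiar from randomized linear programming \cite{GW} and
scenario optimization \cite{CC}. We apply it to both players, connect the two
estimates through the equal sizes of the optimal supports, and close the resulting
inequality by duplicating a row.

Section~\ref{sec2} describes the model. Section~\ref{sec3} proves the bounds and their
sharpness, and Section~\ref{sec4} treats random discount factors.
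Section~\ref{sec5} gives two examples, and Section~\ref{sec6} states what remains open.

\section{Semi-Markov Game Model with Random Payoffs}\label{sec2}

\noindent Notation: $\val C$ is the value of the matrix game $C$, in which the row
player maximizes. We write $S_k$ for the set of probability vectors in $\mathbb R^k$
and $z_\pm=\max\{\pm z,0\}$. Inequalities between vectors hold coordinatewise.

We use the finite case of the model in \cite{YGX}, which has the following data.

\noindent$\bullet$ The state space $X$ has $N$ elements. At each state, player 1 (P1)
has $m$ actions and player 2 (P2) has $l$ actions. We put $n=m+l$ and denote the set
of triples $(x,a,b)$ by $K$.

\noindent$\bullet$ The kernel $Q(t,y|x,a,b)$ is the probability that the sojourn lasts
at most $t$ and ends with a jump to $y$. The sojourn law
$H(\cdot|x,a,b)=\sum_yQ(\cdot,y|x,a,b)$ is a probability distribution on $(0,\infty)$.

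\noindent$\bullet$ The discount factor is $\alpha(x,a,b)>0$, and P2 pays P1 at rate
$r(x,a,b)$.

At the jump times $0=T_0<T_1<\cdots$, the players observe the history and choose
actions simultaneously. A pair of randomized history-dependent strategies yields
\[
V(x,\pi^1,\pi^2)=\mathbb E_x^{\pi^1,\pi^2}\int_0^\infty
e^{-\int_0^t\alpha(X(s),A(s),B(s))ds}\,r(X(t),A(t),B(t))\,dt,
\]
where $(X(t),A(t),B(t))$ is the triple in force at time $t$. A finite model satisfies
the assumptions of \cite[Theorem~1]{YGX}, so the value $V^*(x)$ exists.

\begin{definition}
The \emph{normalized payoff} and the \emph{weight} of a triple are
\[
R(x,a,b)=\frac{r(x,a,b)}{\alpha(x,a,b)},\qquad
w(x,a,b)=1-\int_0^\infty e^{-\alpha(x,a,b)t}H(dt|x,a,b).
\]
\end{definition}

Thus $R$ is the present value of the triple if it lasted forever, and $w\in(0,1)$ is
the expected discount over one sojourn. Working with $R$ removes the change of units
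that comes from rescaling $\alpha$.

\begin{assumption}\label{ass1}
The variables $R(x,a,b)$, $(x,a,b)\in K$, are i.i.d.\ with distribution function $F$.
The pair $(Q,\alpha)$ is deterministic, or random and independent of $R$.
\end{assumption}

The players know all the data before play starts. We use $\bP$ and $\bE$ for the
randomness of the data. Limits refer to the following regime.

\begin{assumption}\label{ass2}
The law $F$ is fixed, $n\to\infty$, $l/n\to\theta\in(0,1)$, and $\log N=o(n)$.
The kernel and the discount factors may change with $n$.
\end{assumption}

Our analysis rests on the ratio games of von Neumann \cite{vN}.

\begin{definition}
Let $W=(w_{ij})$ and $R=(R_{ij})$ be $m\times l$ matrices with all $w_{ij}>0$, and put
$C(t)=\big(w_{ij}(R_{ij}-t)\big)$. The \emph{ratio value} $v=v(W,R)$ is the zero of the
continuous, strictly decreasing function $t\mapsto\val C(t)$. We call $f\in S_m$ and
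$g\in S_l$ \emph{optimal} if $f^{T}C(v)\ge0$ and $C(v)g\le0$, respectively. The
\emph{local value} of the SMG at $x$ is $v(x)=v(w(x,\cdot,\cdot),R(x,\cdot,\cdot))$.
\end{definition}

By definition, $v-t$ has the sign of $\val C(t)$. Hence $v$ is nondecreasing in $R$,
deleting a row cannot raise it, and deleting a column cannot lower it. Also, for
constants $c\in\mathbb R$ and $\lambda>0$,
\begin{equation}\label{eq1}
v(\lambda W,R+c)=v(W,R)+c,\qquad v(W^T,-R^T)=-v(W,R).
\end{equation}

\begin{remark}\label{re1}
For a fixed sojourn law, the map $\alpha\mapsto w$ is a bijection from $(0,\infty)$
onto $(0,1)$. So, for any kernel and any positive matrix $W$, suitable discount factors
make the weight matrix at every state a multiple of $W$.
\end{remark}

\section{Bias Analysis}\label{sec3}

In this section we bound the value for all discount factors and then construct
discount factors that reach the bounds. The payoff law enters through
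\[
p^+(t)=\sup_{k\ge1,\;u\in S_k}\bP\Big(\sum_{i=1}^ku_iR_i>t\Big),\qquad
p^-(t)=\sup_{k\ge1,\;u\in S_k}\bP\Big(\sum_{i=1}^ku_iR_i<t\Big),
\]
where $R_1,R_2,\dots$ are i.i.d.\ with law $F$.

Five lemmas precede the main results. The first is a game version of classical bounds
for discounted decision processes; see Porteus \cite{Po}.

\begin{lem}\label{lem1}
Let $\underline v=\min_xv(x)$ and $\overline v=\max_xv(x)$. Let $f$ and $g$ be
stationary strategies that are optimal in the ratio game at each state. Then, for all
$x$, $\pi^1$ and $\pi^2$,
\[
V(x,f,\pi^2)\ge\underline v,\qquad V(x,\pi^1,g)\le\overline v .
\]
In particular, $\underline v\le V^*(x)\le\overline v$.
\end{lem}
\begin{proof}
Let $D_k=\exp\big(-\int_0^{T_k}\alpha(X(s),A(s),B(s))ds\big)$, and let $w_k$ and $R_k$
belong to the triple chosen at $T_k$. The $k$th sojourn contributes
$R_k(D_k-D_{k+1})$ to the payoff. Given the history and the actions at $T_k$, the mean
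of $D_k-D_{k+1}$ is $D_kw_k$. Since $\min_Kw>0$, the mean of $D_k$ tends to zero
geometrically. Hence $\mathbb E_x^{\pi^1,\pi^2}\sum_kD_kw_k=1$, and
\[
V(x,\pi^1,\pi^2)-\underline v
=\sum_{k\ge0}\mathbb E_x^{\pi^1,\pi^2}\big[D_kw_k(R_k-\underline v)\big].
\]
If $\pi^1=f$, each term has a nonnegative conditional mean given the history at $T_k$.
The argument for $g$ is symmetric.
\end{proof}

The next lemma adapts the usual nondegeneracy property of matrix games \cite{SS} to
ratio games.

\begin{lem}\label{lem2}
Fix $W$. For Lebesgue-almost every $R$, the optimal $f$ and $g$ are unique and their
supports have the same size.
\end{lem}
\begin{proof}
Distinct minors of a matrix of indeterminates are nonproportional irreducible
polynomials. So the set $\mathcal Z$ of real $m\times l$ matrices with at least two
vanishing minors, of any orders, has dimension at most $ml-2$. The image of
$\mathcal Z\times\mathbb R$ under $(C,t)\mapsto(C_{ij}/w_{ij}+t)$ is therefore a null
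set. For $R$ outside it, $C=C(v)$ has at most one vanishing minor.

Let $f,g$ be optimal, with supports $I,J$. Since $f^TC\ge0$ and $Cg\le0$, we have
$f^TCg=0$, and so $f_I^TC_{IJ}=0$ and $C_{IJ}g_J=0$. If $|I|\ne|J|$, then $C_{IJ}$ has
at least two maximal minors and all of them vanish, which is impossible. Thus
$|I|=|J|$, and $\det C_{IJ}$ is the only vanishing minor of $C$. This determines $I$
and $J$. It also shows that $C_{IJ}$ has rank $|I|-1$, which determines $f$ and $g$.
\end{proof}

In the next three lemmas, $R$ is a matrix with i.i.d.\ entries of law $F$. The
following inequality is the main step of the paper.

\begin{lem}\label{lem3}
Suppose that $F$ has a density. Fix $t$, and put $p=p^+(t)$ and $q=1-p$. Let
$\phi(m,l)$ be the supremum of $\bP(v(W,R)>t)$ over all positive $m\times l$ matrices
$W$, and let $\phi(m,0)=1$. Then, for $m,l\ge1$,
\begin{equation}\label{eq2}
(l+qm)\,\phi(m,l)\le pl\,\phi(m,l-1)+m\,\phi(m+1,l).
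\end{equation}
\end{lem}
\begin{proof}
Fix $W$. Almost surely, the conclusion of Lemma~\ref{lem2} holds for the game and for
all its submatrices. Let $v,f,g$ be the ratio value and the optimal strategies. We use
three modified games:
\begin{itemize}
\item $v_{-i}$ is the ratio value without row $i$, with $v_{-i}=-\infty$ if $m=1$;
\item $v^{-j}$ is the ratio value without column $j$, with $v^{-j}=+\infty$ if $l=1$;
\item $v_{+i}$ is the ratio value after adding a row that has the weights of row $i$
and new independent payoffs.
\end{itemize}
Let $P,P_{-i},P^{-j},P_{+i}$ be the probabilities that $v,v_{-i},v^{-j},v_{+i}$,
respectively, exceed $t$.

\emph{Step 1: deleting a column.} Suppose that $g_j=0$, so that $l\ge2$. Then $f$ and
$g$ solve the game without column $j$. Hence $v^{-j}=v$, and $f$ equals the unique
optimal strategy $f'$ of that game. Since $f^TC(v)\ge0$,
\[
\frac{\sum_if'_iw_{ij}R_{ij}}{\sum_if'_iw_{ij}}\ge v^{-j}.
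\]
The pair $(f',v^{-j})$ depends only on the other columns. Given these, the left side
is a fixed convex combination of independent payoffs. Therefore
$\bP(g_j=0,\,v>t)\le pP^{-j}$, that is,
\begin{equation}\label{eq3}
\bP(g_j>0,\,v>t)\ge P-pP^{-j}.
\end{equation}

\emph{Step 2: deleting a row.} Suppose that $f_i>0$ and $m\ge2$. Then $v_{-i}<v$,
since otherwise P1 would have a second optimal strategy, one that avoids row $i$. Let
$g'$ be optimal in the game without row $i$. The inequality $C(v_{-i})g'\le0$ must
fail, and it can fail only in row $i$. Thus
\[
\frac{\sum_jg'_jw_{ij}R_{ij}}{\sum_jg'_jw_{ij}}>v_{-i}.
\]
Conditioning on the other rows gives $\bP(f_i>0,\,v_{-i}>t)\le pP_{-i}$, which is also
true for $m=1$. Since $\bP(v_{-i}\le t<v)=P-P_{-i}$, we obtain
\begin{equation}\label{eq4}
\bP(f_i>0,\,v>t)\le pP_{-i}+P-P_{-i}=pP+q(P-P_{-i}).
\end{equation}

\emph{Step 3: duplicating a row.} Condition on the original rows other than $i$, and
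let $\nu$ be the conditional probability of $\{v>t\}$. If $v_{-i}>t$, then both $v$
and $v_{+i}$ exceed $t$. If $v_{-i}\le t$, fix $g''\in S_l$ such that $C(t)g''\le0$ in
all rows other than $i$. The event $\{v>t\}$ forces row $i$ of $C(t)g''$ to be
positive, so $\nu\le p$. Moreover, $v_{+i}>t$ whenever one of the two independent
versions of row $i$ suffices to bring the ratio value above $t$. This has conditional
probability $1-(1-\nu)^2\ge\nu+q\nu$. Taking expectations gives
\begin{equation}\label{eq5}
P_{+i}-P\ge q\,\bE[\nu;\,v_{-i}\le t]=q(P-P_{-i}).
\end{equation}

\emph{Step 4: counting the supports.} The supports of $f$ and $g$ have the same size.
So the left sides of \eqref{eq3} and \eqref{eq4} have equal sums over $j$ and $i$.
Together with \eqref{eq5}, this gives
\[
lP-p\sum_jP^{-j}\le pmP+\sum_i(P_{+i}-P).
\]
Thus $(l+qm)P\le p\sum_jP^{-j}+\sum_iP_{+i}$. Bounding the terms on the right by
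$\phi$ and taking the supremum over $W$ proves \eqref{eq2}.
\end{proof}

\begin{lem}\label{lem4}
For every law $F$, every positive $m\times l$ matrix $W$ and every $t$, the ratio
value satisfies
\[
\bP(v>t)\le\exp\Big(-\frac{(l-np^+(t))_+^2}{3l}\Big),\qquad
\bP(v<t)\le\exp\Big(-\frac{(m-np^-(t))_+^2}{3m}\Big).
\]
\end{lem}
\begin{proof}
By \eqref{eq1}, it suffices to prove the first bound. Suppose first that $F$ has a
density, and use the notation of Lemma~\ref{lem3}. If $p=0$, then $v\le t$ almost
surely, so assume $p>0$. Put
\[
\psi(m,l)=\frac{(ql-pm)_+^2}{3l},\qquad\psi(m,0)=0,
\]
and note that $ql-pm=l-np$. We prove $\phi\le e^{-\psi}$ by induction on $l$ and, for
fixed $l$, by downward induction on $m$. The claim is trivial when $l=0$ or
$m\ge ql/p$.

Otherwise $d=ql-pm$ lies in $(0,l]$. Since $(d-c)_+^2\ge d^2-2cd$ for $c\ge0$,
\[
\psi(m,l-1)\ge\psi(m,l)-\frac{2qd}{3l},\qquad
\psi(m+1,l)\ge\psi(m,l)-\frac{2pd}{3l}.
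\]
We have $e^z\le1+\frac32z$ on $[0,\frac23]$. So \eqref{eq2} and the induction
hypothesis give
\[
(l+qm)\phi(m,l)e^{\psi(m,l)}
\le pl\Big(1+\frac{qd}{l}\Big)+m\Big(1+\frac{pd}{l}\Big)
=pl+m+d\Big(pq+\frac{pm}{l}\Big).
\]
Here $pq+pm/l\le pq+q\le1$ and $pl+m+d=l+qm$, which completes the induction.

For a general law, subtract from each payoff an independent variable that is uniform
on $[0,\varepsilon]$. The new law has a density, $p^+(t)$ does not increase, and $v$
decreases by at most $\varepsilon$. Hence the stated bound holds for
$\bP(v>t+\varepsilon)$. Now let $\varepsilon\downarrow0$.
\end{proof}

To show sharpness, we use weights that turn the game into an elimination contest.
Their logarithms have the Monge structure behind the north-west corner rule for
transportation problems \cite{Ho}.

\begin{lem}\label{lem5}
Let $W_\Lambda=(\Lambda^{ij})_{i\le m,\,j\le l}$. If $t$ is not an atom of $F$, then
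\[
\lim_{\Lambda\to\infty}\bP\big(v(W_\Lambda,R)>t\big)
=\bP\big(\mathrm{Bin}(n-1,1-F(t))\ge l\big).
\]
That is, $v(W_\Lambda,R)$ converges in law to the $m$th smallest of $n-1$ independent
payoffs.
\end{lem}
\begin{proof}
Start at the entry $(1,1)$. At $(i,j)$, if $R_{ij}>t$, say that row $i$ eliminates
column $j$ and move to $(i,j+1)$. If $R_{ij}<t$, say that column $j$ eliminates row
$i$ and move to $(i+1,j)$. Stop when all rows or all columns are eliminated. Each step
reads a new entry. So the columns run out first with the probability that $l$
successes precede $m$ failures in independent trials, which is the stated binomial
probability.

Suppose that the columns run out first, and let $i(j)$ be the row that eliminates
column $j$. Then $i(j)$ is nondecreasing in $j$. Put
\[
c_i=\#\{j:i(j)\le i\},\qquad e_1=0,\qquad e_{i+1}=e_i+c_i+\tfrac12,
\]
and take $f_i$ proportional to $\Lambda^{-e_i}$. When $i$ increases by one, the
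exponent $ij-e_i$ changes by $j-c_i-\frac12$. This change is positive for $i<i(j)$ and
negative for $i\ge i(j)$. Hence, for large $\Lambda$, the sum
$\sum_if_i\Lambda^{ij}(R_{ij}-t)$ has the sign of its term $i=i(j)$, which is positive.
This holds for every $j$, so $v>t$.

If the rows run out first, the same argument for P2 gives $v<t$ for large $\Lambda$.
Dominated convergence completes the proof.
\end{proof}

We can now state the main results.

\begin{thm}\label{thm1}
Suppose that Assumption~\ref{ass1} holds. Then, for every kernel, all discount factors
and every $t\in\mathbb R$,
\begin{align*}
\bP\Big(\max_xV^*(x)>t\Big)&\le N\exp\Big(-\frac{(l-np^+(t))_+^2}{3l}\Big),\\
\bP\Big(\min_xV^*(x)<t\Big)&\le N\exp\Big(-\frac{(m-np^-(t))_+^2}{3m}\Big).
\end{align*}
\end{thm}
\begin{proof}
Condition on the weights, apply Lemma~\ref{lem4} to each of the $N$ local values, and
use Lemma~\ref{lem1}.
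\end{proof}

\begin{thm}\label{thm2}
Suppose that Assumptions~\ref{ass1} and \ref{ass2} hold with $\theta\le\frac12$, and
that $F$ has an even log-concave density. Put $\xi=F^{-1}(1-\theta)$.

(a) For all kernels and discount factors, and every $\varepsilon>0$,
\[
\bP\big(-\varepsilon\le V^*(x)\le\xi+\varepsilon\ \text{ for all }x\in X\big)\to1 .
\]

(b) For every $s\in[0,\xi]$ and every given sequence of kernels, there are discount
factors, chosen without knowledge of $R$, such that $\max_x|V^*(x)-s|\to0$ in
probability.
\end{thm}
\begin{proof}
(a) Proschan \cite{Pr} proves that, for i.i.d.\ variables with an even log-concave
density and for $t>0$, the probability $\bP(\sum_iu_iR_i>t)$ is Schur-convex in
$u\in S_k$. It is therefore largest at a vertex, and $p^+(t)=p^-(-t)=1-F(t)$. Since
$F$ is strictly increasing where $0<F<1$,
\[
p^+(\xi+\varepsilon)<\theta,\qquad p^-(-\varepsilon)<\tfrac12\le1-\theta .
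\]
For large $n$, both bounds in Theorem~\ref{thm1} are then at most $Ne^{-cn}$ for some
$c>0$.

(b) By Remark~\ref{re1} and Lemma~\ref{lem1}, it suffices to find matrices $W$ such
that $v=v(W,R)$ satisfies $N\,\bP(|v-s|>2\varepsilon)\to0$ for every $\varepsilon>0$.
Since $\frac12\le F(s)\le1-\theta$, we can choose $m'\le m$ with $m'/(m'+l)\to F(s)$.
Choose also integers $k=o(n)$ with $\log(Nm)=o(k)$, and define
\[
w_{ij}=\begin{cases}
\Lambda^{ij},& i\le m',\\
1,& i>m',\ j\le l-k,\\
\Lambda',& i>m',\ j>l-k.
\end{cases}
\]
Let $v_1$ be the ratio value of the first $m'$ rows, so that $v\ge v_1$. Let $v_2$ be
the ratio value of these rows and the first $l-k$ columns. Let $\bar R$ be the
largest, over $i>m'$, of the averages of the last $k$ payoffs in row $i$, with
$\bar R=-\infty$ if $m'=m$.

We claim that $\limsup_{\Lambda'\to\infty}v\le\max\{v_2,\bar R\}$ for every $R$.
Indeed, let $t>\max\{v_2,\bar R\}$. Some $g$ supported on the first $l-k$ columns
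makes the first $m'$ coordinates of $C(t)g$ negative. Add the mass $(\Lambda')^{-1/2}$
to each of the last $k$ coordinates of $g$. As $\Lambda'\to\infty$, the first $m'$
coordinates of $C(t)g$ remain negative and the others tend to $-\infty$. So $v<t$ for
large $\Lambda'$.

As $F$ is continuous, the convergence in Lemma~\ref{lem5} is uniform in $t$. Choose
$\Lambda$ so that the distribution functions of $v_1$ and $v_2$ are within $e^{-n}$ of
their limits. Then choose $\Lambda'$ so that
$\bP(v>\max\{v_2,\bar R\}+1/n)\le e^{-n}$. Both $m'/(m'+l)$ and $m'/(m'+l-k)$ tend to
$F(s)$. Hoeffding's inequality for the binomial law therefore gives
\[
\bP(v_1<s-\varepsilon)+\bP(v_2>s+\varepsilon)\le e^{-cn}
\]
for large $n$ and some $c>0$. The law $F$ is centered and has exponential tails, so
$\bP(\bar R>\varepsilon)\le me^{-c'k}$ for some $c'>0$. Since $s\ge0$, we conclude that
\[
N\,\bP(|v-s|>2\varepsilon)\le N\big(e^{-n}+e^{-cn}+me^{-c'k}\big)\to0 .\qedhere
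\]
\end{proof}

The case $\theta>\frac12$ follows by exchanging the players. Without symmetry or
log-concavity, we have the following result.

\begin{cor}\label{cor1}
Suppose that Assumptions~\ref{ass1} and \ref{ass2} hold, and that $F$ has mean $0$ and
variance $\sigma^2\in(0,\infty)$. Then, for every $\varepsilon>0$, with probability
tending to one,
\[
-\sigma\sqrt{l/m}-\varepsilon\le V^*(x)\le\sigma\sqrt{m/l}+\varepsilon
\quad\text{for all }x\in X.
\]
Neither bound can be improved over this class of laws, for any sequence of kernels.
\end{cor}
\begin{proof}
A convex combination of payoffs has variance at most $\sigma^2$. By Cantelli's
inequality, $p^+(t)$ and $p^-(-t)$ are at most $\sigma^2/(\sigma^2+t^2)$ for $t>0$.
Theorem~\ref{thm1} now gives the bounds.

For sharpness, take $\rho\in(\theta,1)$. Let the payoff be
$\sigma\sqrt{(1-\rho)/\rho}$ with probability $\rho$, and
$-\sigma\sqrt{\rho/(1-\rho)}$ otherwise. Fix $t$ strictly between these two numbers.
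By Lemma~\ref{lem5} and Remark~\ref{re1}, suitable discount factors give
$\bP(v(x)\le t)\le e^{-cn}$ at each state. Then $\bP(\min_xV^*(x)>t)\to1$. Taking
$\rho$ close to $\theta$ allows any positive $t<\sigma\sqrt{(1-\theta)/\theta}$. The
lower bound is symmetric.
\end{proof}

\begin{remark}
(1) For $m=l$ and an even log-concave density, Theorem~\ref{thm1} gives
\[
\bP\Big(\max_x|V^*(x)|>t\Big)\le2N\exp\Big(-\frac m3\,(2F(t)-1)^2\Big),\qquad t>0.
\]
For one state, the value thus has order at most $m^{-1/2}$. This order is attained,
since the limit in Lemma~\ref{lem5} is then the median of $2m-1$ payoffs. With equal
weights and Gaussian payoffs, the order is $m^{-1}$ \cite{CM}.

(2) The local values depend on $Q$ only through $H$. Hence Theorem~\ref{thm1} remains
true if the law of the next state is chosen after $R$ is seen. The weights cannot be
chosen in this way: a large weight on the best entry of each column brings $v$ close
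to $\min_j\max_iR_{ij}$.
\end{remark}

\section{Random Discount Factors}\label{sec4}

The discount factors in Theorem~\ref{thm2}(b) are designed to create a bias. We now
show that independent heavy-tailed weights can create one too, and we compute it.

\begin{assumption}\label{ass3}
There are i.i.d.\ positive variables $Z(x,a,b)$, independent of $R$, and constants
$\lambda_n>0$ such that
\[
\max_K\Big|\frac{w(x,a,b)}{\lambda_nZ(x,a,b)}-1\Big|\to0\quad\text{in probability.}
\]
The tail $G(z)=\bP(Z>z)$ does not depend on $n$ and is regularly varying with index
$-\mu$, where $0<\mu<1$.
\end{assumption}

We use Breiman's lemma \cite{Br}: if $U\ge0$ is independent of $Z$ and
$\bE U^{\mu'}<\infty$ for some $\mu'>\mu$, then $\bP(ZU>z)/G(z)\to\bE U^\mu$ as
$z\to\infty$. The next proof compares the game with a weighted Cauchy game, to which
Lemma~\ref{lem4} applies. The comparison is suggested by Zolotarev's representation of
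stable laws as scale mixtures of Cauchy laws \cite{Zo}.

\begin{lem}\label{lem6}
Let $l/n\to\theta\in(0,1)$. Let $(Z_{ij})$ and $(U_{ij})$ be independent $m\times l$
arrays of i.i.d.\ variables, where $Z$ is as in Assumption~\ref{ass3} and $U$ has a
fixed integrable law. If
\begin{equation}\label{eq6}
\sin(\pi\mu(1-\theta))\,\bE U_+^\mu>\sin(\pi\mu\theta)\,\bE U_-^\mu,
\end{equation}
then $\bP\big(\val(Z_{ij}U_{ij})\le0\big)\le e^{-cn}$ for some $c>0$ and all large $n$.
\end{lem}
\begin{proof}
\emph{Step 1: comparing the entries.} For $\rho\in(0,1)$, let $\zeta$ have the Cauchy
density
\[
\frac{\sin\pi\rho}{\pi(z^2+2z\cos\pi\rho+1)},\qquad z\in\mathbb R.
\]
The standard Mellin integral of this density gives
\[
\bP(\zeta>0)=\rho,\qquad
\bE\zeta_+^\mu=\frac{\sin(\pi\mu\rho)}{\sin\pi\mu},\qquad
\bE\zeta_-^\mu=\frac{\sin(\pi\mu(1-\rho))}{\sin\pi\mu}.
\]
By \eqref{eq6} and continuity, we can choose $\rho>\theta$, then $\kappa>0$, and then
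$\eta>0$ so that
\begin{equation}\label{eq7}
\kappa^\mu\bE\zeta_+^\mu+\eta^\mu<\bE U_+^\mu,\qquad
\kappa^\mu\bE\zeta_-^\mu>\bE U_-^\mu .
\end{equation}
Let $Y=\kappa Z\zeta$ and $Y'=\eta Z'$, where $Z,Z',\zeta$ are independent and $Z'$ is
a copy of $Z$. For $0<\delta<\frac12$ and $z>0$,
\begin{align*}
\bP(Y+Y'>z)&\le\bP(Y>(1-\delta)z)+\bP(Y'>(1-\delta)z)+\bP(Y>\delta z)\bP(Y'>\delta z),\\
\bP(Y+Y'<-z)&\ge\bP(Y<-(1+\delta)z)\,\bP(Y'\le\delta z).
\end{align*}
Divide by $G(z)$ and apply Breiman's lemma, noting that $|\zeta|$ has all moments of
order less than one. With $\delta$ small, \eqref{eq7} yields a $z_0>0$ such that
$\bP(ZU>z)\ge\bP(Y+Y'>z)$ whenever $|z|\ge z_0$. Put $L=2z_0$. By monotonicity,
$\bP(ZU>z)\ge\bP(Y+Y'>z+L)$ for every real $z$. Thus $ZU$ stochastically dominates
$Y+Y'-L$. It suffices to show that $\val(Y_{ij}+Y'_{ij})>L$, except with exponentially
small probability, for independent arrays of i.i.d.\ copies of $Y$ and $Y'$.

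\emph{Step 2: finding a spread-out strategy.} Put $\Delta=\rho-\theta$ and
$k=\lceil\varepsilon n\rceil$, where $0<\varepsilon\le\Delta/4$. A convex combination
of independent copies of $\zeta$ has the law of $\zeta$, so this law has
$p^-(0)=1-\rho$. For large $n$,
\[
(m-k)-(n-k)(1-\rho)=\rho n-l-\rho k\ge\Delta n/2 .
\]
Delete any fixed $k$ rows of $(Y_{ij})$, and apply Lemma~\ref{lem4} conditionally on
the weights $\kappa Z_{ij}$. The remaining matrix has a negative value with
probability at most $e^{-\Delta^2n/12}$. Fix $\varepsilon$ so small that
$\binom mk\le e^{\Delta^2n/24}$ for large $n$. Then, with probability at least
$1-e^{-\Delta^2n/24}$, the compact convex set
\[
\mathcal F=\Big\{f\in S_m:\ \sum_if_iY_{ij}\ge0\ \text{ for all }j\Big\}
\]
contains, for every set of $k$ rows, a point that vanishes on that set.

On this event, let $f$ be the point of $\mathcal F$ with the least Euclidean norm.
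Choose $f'\in\mathcal F$ that vanishes on the $k$ largest coordinates of $f$. The
other coordinates of $f$ are at most $1/k$. The minimality of $f$ gives
$\|f\|_2^2\le f\cdot f'\le1/k$.

\emph{Step 3: adding $Y'$.} Since $\mu<1$, we have $\bE Y'=\infty$. Choose $M$ with
$\bE\min\{Y',M\}\ge L+1$. The vector $f$ depends only on $(Y_{ij})$. Given this array,
Hoeffding's inequality shows that $\sum_if_i\min\{Y'_{ij},M\}\le L$ has probability at
most $e^{-2k/M^2}$ for each $j$. So $f$ secures more than $L$ in every column of
$(Y_{ij}+Y'_{ij})$, except with probability at most
$e^{-\Delta^2n/24}+le^{-2k/M^2}$.
\end{proof}

\begin{thm}\label{thm3}
Suppose that Assumptions~\ref{ass1}--\ref{ass3} hold and that $F$ has a finite mean.
Then $\max_x|V^*(x)-s|\to0$ in probability, where $s$ is the unique solution of
\begin{equation}\label{eq8}
\sin(\pi\mu(1-\theta))\int(z-s)_+^\mu\,F(dz)
=\sin(\pi\mu\theta)\int(s-z)_+^\mu\,F(dz).
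\end{equation}
\end{thm}
\begin{proof}
The left side minus the right side is continuous in $s$ and decreases strictly from
$+\infty$ to $-\infty$. So the solution exists and is unique. Let $t<s$. For small
$\delta>0$, the variable
\[
U=(1-\delta)(R-t)_+-(1+\delta)(R-t)_-
\]
satisfies \eqref{eq6}. By Assumption~\ref{ass3}, with probability tending to one, we
have $w(R-t)\ge\lambda_nZU$ on all of $K$. Lemma~\ref{lem6} and $\log N=o(n)$ then
give $\bP(\min_xv(x)>t)\to1$.

Exchanging the players replaces $(R,\theta,s)$ by $(-R,1-\theta,-s)$. Hence
$\bP(\max_xv(x)<t)\to1$ for $t>s$. Lemma~\ref{lem1} completes the proof.
\end{proof}

\begin{remark}
Under Theorem~\ref{thm3}, and under Theorem~\ref{thm2} with $\theta=\frac12$, the
proofs show that $\overline v-\underline v\to0$ in probability. By Lemma~\ref{lem1},
the locally optimal stationary strategies are then $\varepsilon$-optimal with
probability tending to one. They can be computed one state at a time, without knowing
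where the process jumps.
\end{remark}

\section{Examples}\label{sec5}

We illustrate the results with a large random version of the investment problem in
\cite{YGX}. The investor (P1) has twice as many actions as the market-maker (P2), so
$\theta=\frac13$. The number of states is fixed. The sojourn times are exponential
with rates $\beta(x,a,b)$, so $w=\alpha/(\alpha+\beta)$.

\begin{example}
Let $R$ be standard normal. If $\alpha$ and $\beta$ do not depend on the actions,
uniform mixing shows that the value tends to $0$. By Theorem~\ref{thm2}, an
action-dependent interest rule can produce any limit from $0$ to
$\Phi^{-1}(2/3)\approx0.431$, where $\Phi$ is the normal distribution function. No
other limit is possible. In particular, no rule fixed in advance gives the
market-maker an advantage in the limit.
\end{example}

\begin{example}
Let $R$ be uniform on $[-1,1]$, so that the attainable limits form $[0,\frac13]$. Let
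$\alpha/\beta=\lambda_nZ$, where the variables $Z$ are i.i.d., independent of $R$, and
satisfy $\bP(Z>z)=z^{-\mu}$ for $z\ge1$, with $0<\mu<1$. If
$\lambda_n=o(n^{-2/\mu})$, then $\lambda_n\max_KZ\to0$ in probability, and
Assumption~\ref{ass3} holds. Equation \eqref{eq8} becomes
\[
\Big(\frac{1+s}{1-s}\Big)^{1+\mu}=2\cos\frac{\pi\mu}{3}.
\]
For $\mu=\frac12$, the value tends to $(3^{1/3}-1)/(3^{1/3}+1)\approx0.181$. As $\mu$
goes from $1$ to $0$, the limit sweeps the whole interval $(0,\frac13)$. Only the
ratio $\alpha/\beta$ enters, so the same bias occurs with a constant discount factor
and heavy-tailed mean sojourn times.
\end{example}

\section{Conclusion}\label{sec6}

We have bounded the bias that discount factors and sojourn laws can cause in a finite
zero-sum SMG with i.i.d.\ normalized payoffs. For large games with a symmetric
log-concave payoff density, the limiting bias can only favor the player with more
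actions, and its maximum is a quantile of the payoff law. For independent regularly
varying weights of exponent less than one, the limit is given by \eqref{eq8}.

Two questions remain open. First, we do not know the exact attainable range for an
individual payoff law with $p^+(t)>1-F(t)$, since Theorem~\ref{thm1} and
Lemma~\ref{lem5} then need not match. Second, our sharpness results are asymptotic,
and the constant $3$ in Theorem~\ref{thm1} is not optimized. It would be interesting
to know whether, for an even log-concave density and $t>0$, the binomial probability
in Lemma~\ref{lem5} equals $\sup_W\bP(v(W,R)>t)$ for all finite $m$ and $l$.

\end{document}
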